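\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\linint}{\operatorname{LININT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Leading constants and uniform bounds for online learning of smooth functions of a single variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mistake-bound model for the class $\F_q$ of absolutely continuous $f:[0,1]\to\mathbb{R}$ with $\|f'\|_q\le1$. Write $\opt_p(\F_q)$ for the minimax sum of $p^{th}$ powers of prediction errors. Geneson proved that $\opt_{1+\epsilon}(\F_q)=\Theta(\epsilon^{-1/2})$ for $q\ge2$. We find the leading constant and remove the restriction on $q$: for all $\epsilon\in(0,1]$ and $q\in(1,\infty]$,
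\[
\opt_{1+\epsilon}(\F_q)=\frac{\|Z\|_r}{\sqrt{8\epsilon\ln2}}+O(r),
\]
where $Z$ is a standard Gaussian and $\frac1q+\frac1r=1$. We also determine $\opt_p(\F_q)$ within an absolute constant factor for all $p,q>1$, find its leading constant as $q\to1$, and show that the exponent $p$ at which it reaches $1$ has order $\sqrt{r/\ln r}$ as $q\to1$.
\end{abstract}

\noindent{\bf Keywords}: online learning, smooth functions, mistake bounds, martingales

\section{Introduction}

An unknown function $f$ from a known class $\F$ is to be learned in trials $t=0,\dots,m$. On trial $t$, a deterministic algorithm $A$ is shown a point $x_t\in[0,1]$, guesses a value $\hat y_t$, and is then told $f(x_t)$. The guess on trial $0$ is free, and the $p$-error of $A$ is $\sum_{t=1}^m|\hat y_t-f(x_t)|^p$. Let $L_p(A,\F)$ be the supremum of the $p$-error over all $f\in\F$ and all finite input sequences, and let $\opt_p(\F)=\inf_AL_p(A,\F)$.

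For $1\le q\le\infty$, the class $\F_q$ consists of the absolutely continuous $f:[0,1]\to\mathbb{R}$ with $\|f'\|_q\le1$. For $q>1$ we always write
\[
r=\frac q{q-1}\quad(r=1\text{ if }q=\infty),\qquad \gamma_r=(\E|Z|^r)^{1/r},
\]
where $Z$ is a standard Gaussian. Recall that $\gamma_r=\Theta(\sqrt r)$ and $\gamma_r^r\ge\frac12$ for $r\ge1$. The constants implied by $O$, $\Omega$ and $\Theta$ in our results are all absolute.

Kimber and Long \cite{kl} showed that $\opt_p(\F_q)$ is infinite if $p=1$ or $q=1$, and equals $1$ if $p,q\ge2$. For $\epsilon\in(0,1)$ and $q\in[2,\infty]$, Geneson \cite{gen} sharpened their bound $\opt_{1+\epsilon}(\F_q)=O(\epsilon^{-1})$ to $\Theta(\epsilon^{-1/2})$. He left two problems open: to narrow the gap between the constants, and to treat $1<q<2$.

For $1<q<2$, Geneson and Zhou \cite{gz} proved that $\opt_p(\F_q)\ge r/(ep2^p\ln2)$, that $\opt_p(\F_q)\le\frac1{q-1}$ for $p\ge2$, and that $\opt_p(\F_q)=1$ for $p\ge r+1$. Xie \cite{xie} then proved that $\opt_p(\F_q)=O(r+\frac1{p-1})$ for $p,q\in(1,2)$. To our knowledge these are the best earlier bounds. A leading constant was known for a related problem: Long \cite{long} showed that the optimal $1$-error for $\F_2$ over $m$ trials is $\frac12\sqrt{\log_2m}+O(1)$.

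Our main theorem closes the gap between the constants in \cite{gen}, and it holds for every $q>1$.

\begin{thm}\label{main}
For all $\epsilon\in(0,1]$ and $q\in(1,\infty]$,
\[
\opt_{1+\epsilon}(\F_q)=\frac{\gamma_r}{\sqrt{8\epsilon\ln2}}+O(r).
\]
\end{thm}

For $q\ge2$ this gives the optimum within an additive constant. For instance,
\[
\opt_{1+\epsilon}(\F_2)=\frac1{\sqrt{8\epsilon\ln2}}+O(1),\qquad
\opt_{1+\epsilon}(\F_\infty)=\frac1{\sqrt{4\pi\epsilon\ln2}}+O(1).
\]
The second theorem gives the order of the optimum wherever it is finite. Define
\[
\kappa_p=\max_{0<\theta<1}\left(\Big(\ln\frac1\theta\Big)^{1/p}+\Big(\ln\frac1{1-\theta}\Big)^{1/p}\right)^{-p}.
\]

\begin{thm}\label{all}
For all $q\in(1,\infty]$,
\[
\opt_p(\F_q)=\begin{cases}\Theta\Big(r+\sqrt{\frac r{p-1}}\Big)&\text{if }1<p\le2,\\[6pt]
\Theta\Big(1+\frac r{p^2\ln p}\Big)&\text{if }p\ge2.\end{cases}
\]
Moreover, $\lim_{q\to1^+}(q-1)\opt_p(\F_q)=\frac{\kappa_p}{ep}$ for each fixed $p>1$. For $p\le2$ this limit equals $\frac1{ep2^p\ln2}$.
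\end{thm}

The third replaces the sufficient condition $p\ge r+1$ from \cite{gz} with one of the correct order.

\begin{thm}\label{one}
There are constants $c,C>0$ such that, for all $p\ge2$ and $q\in(1,\infty]$, we have $\opt_p(\F_q)=1$ if $r\le cp^2\ln p$, and $\opt_p(\F_q)>1$ if $r\ge Cp^2\ln p$. As $q\to1$, we have $\inf\{p>1:\opt_p(\F_q)=1\}=\Theta(\sqrt{r/\ln r})$.
\end{thm}

For both halves of Theorem \ref{main}, we use duality to pass to the $r$-norm of a martingale, which we compare with a Gaussian by Lindeberg's replacement method. The duality idea comes from De Meyer's treatment \cite{dm} of the theorem of Mertens and Zamir \cite{mz} on the maximal variation of a bounded martingale. Here we must also handle uneven subdivisions, an unbounded number of trials, and a nonlinear loss. The dyadic inputs in the lower bound are those of \cite{long,gen}, and our use of entropy is in the spirit of Long's analysis of $\F_2$. For Theorems \ref{all} and \ref{one}, we introduce a nonlinear interpolation rule and match it with a biased version of the binary search adversary of \cite{kl,gz}.

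\section{Sharp bounds for exponents near $1$}

This section contains the proof of Theorem \ref{main}. We begin with terminology for all of our upper bounds. Fix $f\in\F_q$ and inputs $x_0,\dots,x_m$, and put $e_t=|\hat y_t-f(x_t)|$. Our algorithms answer a repeated input with its known value, so we take the inputs to be distinct. For an interval $I$, let
\[
\Delta(I)=\int_If',\qquad\mu(I)=\int_I|f'|,
\]
and note that $\mu([0,1])\le1$.

A \emph{cell} is an interval between two inputs that are adjacent at some time. Trial $t\ge1$ is \emph{outer} if $x_t$ lies outside the convex hull of the earlier inputs. Such a trial creates one cell, which we call a \emph{root}. Roots have disjoint interiors. Every other trial $t\ge1$ is \emph{inner}. It splits a \emph{parent} cell $I_t$ into a left part $I_t^-$ and a right part $I_t^+$, and we put $\theta_t=|I_t^-|/|I_t|$.

The algorithm $\linint$ of \cite{kl} copies the value at the nearest earlier input on outer trials, and interpolates linearly across $I_t$ on inner trials.

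To analyze it we use the function
\[
\Phi(x,v)=\E|x+\sqrt vZ|^r\qquad(x\in\mathbb{R},\ v\ge0).
\]
It is nondecreasing in $v$, and $\Phi(\lambda x,\lambda^2v)=\lambda^r\Phi(x,v)$ for $\lambda>0$. For $v>0$ it is smooth and satisfies $\Phi_v=\frac12\Phi_{xx}\ge0$. The first lemma trades a small martingale step against Gaussian variance, uniformly in $r$.

\begin{lem}\label{step}
There is an absolute constant $K\ge1$ with the following property. Let $r\ge1$ and $0<\rho\le\frac1{2K}$, and define $\Phi^\pm(x,v)=\Phi(x,v)\pm K\rho v^{r/2}$. Let $x\in\mathbb{R}$ and $v>0$, and let $X,Y$ be random variables with $\E X=0$, $X^2\le\rho^2v/r$ and $0\le Y\le\rho^2v/r$.
\begin{enumerate}
\item[(a)] If $\E Y\ge(1+K\rho)\E X^2$, then $\E\Phi^+(x+X,v-Y)\le\Phi^+(x,v)$.
\item[(b)] If $\E X^2=(1+K\rho)\E Y$, then $\E\Phi^-(x+X,v-Y)\ge\Phi^-(x,v)$.
\end{enumerate}
\end{lem}

\begin{proof}
By scaling, assume $v=1$. Put $G=\Phi_{xx}$ and $g=G(x,1)$. We first find an absolute constant $C_0\ge1$ such that
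\begin{equation}\label{harnack}
|G(x+h,u)-g|\le C_0\rho(g+1)
\end{equation}
whenever $\rho\le\frac12$, $|h|\le\rho/\sqrt r$ and $1-\rho^2/r\le u\le1$.

Suppose $r\le3$. Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Uniformly in $r\in[1,3]$, the function $\chi(y)|y|^r$ is bounded, and $(1-\chi(y))|y|^r$ has bounded third and fourth derivatives. When differentiating their Gaussian convolutions, put the derivatives on the kernel for the first function and on the function itself for the second. This shows that $G_x=\Phi_{xxx}$ and $G_v=\frac12\Phi_{xxxx}$ are $O(1)$ on $\mathbb{R}\times[\frac34,1]$, which gives \eqref{harnack}.

Suppose $r>3$, and let $s=r-2>1$. Then $G(y,u)=r(r-1)\|y+\sqrt uZ\|_s^s$. Symmetry and convexity give $\|x+Z\|_s\ge\gamma_s=\Omega(\sqrt r)$. By the triangle inequality,
\[
\left|\frac{\|x+h+\sqrt uZ\|_s}{\|x+Z\|_s}-1\right|\le\frac{|h|}{\gamma_s}+1-\sqrt u=O(\rho/r).
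\]
Taking $s^{th}$ powers gives $G(x+h,u)/g=1+O(\rho)$, so \eqref{harnack} holds again.

Now take $K=6C_0$, and write $U=\E X^2$ and $W=\E Y$. By Taylor's theorem, for some $h$ between $0$ and $X$ and some $u\in[1-Y,1]$,
\[
\Phi(x+X,1-Y)-\Phi(x,1)=\Phi_x(x,1)X+\tfrac12G(x+h,1)X^2-\tfrac12G(x+X,u)Y.
\]
In both (a) and (b) we have $U+W\le3W$ and $|U-W|\ge\frac12K\rho W$. Hence \eqref{harnack} gives
\[
\E\Phi^\pm(x+X,1-Y)-\Phi^\pm(x,1)=\frac g2(U-W)\mp K\rho\,\E\big[1-(1-Y)^{r/2}\big]+\mathcal{E},
\]
with $|\mathcal{E}|\le\frac32C_0\rho(g+1)W=\frac14K\rho(g+1)W$. The first two terms on the right are both nonpositive in (a) and both nonnegative in (b). Since $1-(1-Y)^{r/2}\ge Y/2$, their sum has absolute value at least $\frac14K\rho(g+1)W$. This proves both parts.
\end{proof}

The second lemma is tight for an even split, and it is the source of the factor $\ln2$. Let $D(\alpha)=\min(4,\log_2\frac1\alpha)$ for $\alpha\in(0,1]$, and let $D(0)=4$.

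\begin{lem}\label{entropy}
If $\theta\in(0,1)$ and $\alpha\in[0,1]$, then $\theta D(\alpha)+(1-\theta)D(1-\alpha)\ge4\theta(1-\theta)$.
\end{lem}

\begin{proof}
If either value of $D$ is $4$, the left side is at least $4\min(\theta,1-\theta)$. Otherwise it is at least the binary entropy of $\theta$, by Gibbs' inequality. With $z=2\theta-1$, that entropy equals
\[
1-\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)\ln2}.
\]
The coefficients in the sum add up to $1$, so this is at least $1-z^2=4\theta(1-\theta)$.
\end{proof}

For the rest of this section, set $\rho=\sqrt{6r\epsilon}$ and $\epsilon_0=1/(24K^2r)$. Then $\rho\le\frac1{2K}$ for $\epsilon\le\epsilon_0$, and
\begin{equation}\label{scale}
\rho\gamma_r/\sqrt\epsilon=O(r),\qquad\gamma_r/\sqrt{\epsilon_0}=O(r).
\end{equation}

\begin{thm}\label{upper}
If $\epsilon\in(0,1]$ and $q\in(1,\infty]$, then $L_{1+\epsilon}(\linint,\F_q)\le\frac{\gamma_r}{\sqrt{8\epsilon\ln2}}+O(r)$.
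\end{thm}

\begin{proof}
An outer trial that creates the root $I$ has error $|\Delta(I)|$, so the outer trials contribute at most $1$ in total. For an inner trial $t$, let $h_t$ equal $1-\theta_t$ on $I_t^-$, $-\theta_t$ on $I_t^+$, and $0$ elsewhere. Then
\[
f(x_t)-\hat y_t=\int_0^1f'h_t,\qquad\text{so}\qquad e_t\le\mu(I_t)\le1.
\]
Since no error exceeds $1$, the $(1+\epsilon)$-error is nonincreasing in $\epsilon$. By \eqref{scale}, it is therefore enough to treat $\epsilon\le\epsilon_0$.

Let $w_t=e_t^\epsilon\operatorname{sgn}(f(x_t)-\hat y_t)$ and $N=\sum_{t\text{ inner}}w_th_t$. H\"older's inequality gives
\begin{equation}\label{dual}
\sum_{t\text{ inner}}e_t^{1+\epsilon}=\int_0^1f'N\le\|N\|_r.
\end{equation}
From the creation of a cell $I$ until it is split, the partial sums of $N$ take a single constant value $N_I$ on its interior. For a root, $N_I=0$. Define
\[
\beta=1-2^{-8\epsilon}\le6\epsilon=\frac{\rho^2}r,\qquad\sigma^2=\frac{1+K\rho}\beta,\qquad v(I)=\sigma^2\mu(I)^{2\epsilon},
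\]
and give $I$ the potential $|I|\,\Phi^+(N_I,v(I))$. We claim that splitting a cell does not increase the total potential.

Fix an inner trial $t$, and write $I=I_t$, $\theta=\theta_t$ and $v=v(I)$. If $\mu(I)=0$, then $w_t=0$ and the claim is immediate. Otherwise choose a uniformly random point of $I$. Let $J\in\{I_t^-,I_t^+\}$ be the part that contains it, let $X$ be the value of $w_th_t$ there, and let
\[
Y=v\big(1-2^{-2\epsilon D(\mu(J)/\mu(I))}\big).
\]
Then $\E X=0$, $X^2\le w_t^2\le v/\sigma^2\le\beta v$, $0\le Y\le\beta v$, and $v(J)\le v-Y$. By concavity, $1-2^{-2\epsilon d}\ge\beta d/4$ for $d\in[0,4]$. Lemma \ref{entropy} now yields
\[
\E Y\ge\beta v\,\theta(1-\theta)\ge(1+K\rho)w_t^2\,\theta(1-\theta)=(1+K\rho)\E X^2.
\]
Since $N_J=N_I+X$ and $\Phi^+$ is nondecreasing in its second argument, Lemma \ref{step}(a) gives $\E\Phi^+(N_J,v(J))\le\Phi^+(N_I,v)$. This is the claim.

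The potentials of the final cells thus sum to at most those of the roots. Using $|x|^r\le\Phi^+(x,v)$ and $v(I)\le\sigma^2$, we get
\[
\|N\|_r^r\le\Phi^+(0,\sigma^2)=\sigma^r(\gamma_r^r+K\rho)\le(\sigma\gamma_r)^r(1+2K\rho).
\]
Finally, $\sigma=(1+O(\rho))/\sqrt{8\epsilon\ln2}$, so the theorem follows from \eqref{scale} and \eqref{dual}.
\end{proof}

For the matching lower bound, the adversary fixes the distribution of $f'$ in advance. It uses the learner's guesses only to decide how the slopes are arranged.

\begin{thm}\label{lower}
If $\epsilon\in(0,1]$ and $q\in(1,\infty]$, then $\opt_{1+\epsilon}(\F_q)\ge\frac{\gamma_r}{\sqrt{8\epsilon\ln2}}-O(r)$.
\end{thm}

\begin{proof}
By \eqref{scale}, we may assume $\epsilon\le\epsilon_0$. Let $\xi_0,\dots,\xi_{n-1}$ be independent uniform signs, and let $S_n=\sum_{k<n}2^{-k\epsilon}\xi_k$. By duality, some function $F$ of these signs has $\|F\|_q=1$ and $\E[FS_n]=\|S_n\|_r$. For a word $w$ of $k\le n$ signs, let $M(w)$ be the mean of $F$ given that $(\xi_0,\dots,\xi_{k-1})=w$. For $k<n$ we can write $M(w\pm)=M(w)\pm d(w)$, and the average of $d(w)$ over words of length $k$ is $\E[F\xi_k]$.

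Fix an algorithm. The adversary reveals $f(0)=0$ and $f(1)=M(\emptyset)$, and then plays stages $k=0,\dots,n-1$. When stage $k$ begins, the current cells are the dyadic intervals of length $2^{-k}$. They are labeled bijectively by the words of length $k$, and the linear interpolant of the revealed values has slope $M(w)$ on the cell labeled $w$.

During the stage, the adversary asks for the midpoint of each of these cells. It may label the halves of cell $w$ by $(w+,w-)$ or by $(w-,w+)$. Both choices respect the values at the endpoints, and the corresponding midpoint values differ by $2^{-k}|d(w)|$. It reveals the one farther from the guess, forcing an error of at least $2^{-k}|d(w)|/2$. After the last stage, the derivative of the interpolant has the distribution of $F$. So the interpolant is a function in $\F_q$ consistent with all answers.

For $z\ge0$, convexity gives $z^{1+\epsilon}\ge1+(1+\epsilon)(z-1)\ge z-\epsilon$. The $(1+\epsilon)$-error in stage $k$ is therefore at least
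\[
2^{-k\epsilon}\cdot2^{-k}\sum_w\Big(\frac{|d(w)|}2\Big)^{1+\epsilon}\ge2^{-k\epsilon}\Big(\frac12\E[F\xi_k]-\epsilon\Big).
\]
Summing over $k$ and using $1-2^{-\epsilon}\ge\epsilon/2$, we obtain for every $n$ that
\begin{equation}\label{walk}
\opt_{1+\epsilon}(\F_q)\ge\tfrac12\|S_n\|_r-2.
\end{equation}

To estimate this norm, let
\[
\tau^2=\frac1{(1+K\rho)(1-2^{-2\epsilon})},\qquad v_k=\tau^22^{-2k\epsilon}.
\]
The variables $X=2^{-k\epsilon}\xi_k$ and $Y=v_k-v_{k+1}$ satisfy $X^2=(1+K\rho)Y\le6\epsilon v_k$. Apply Lemma \ref{step}(b) for each $k$, conditioning on the earlier signs. This gives
\[
\E\Phi(S_n,v_n)\ge\E\Phi^-(S_n,v_n)\ge\Phi^-(0,\tau^2)\ge(\tau\gamma_r)^r(1-2K\rho).
\]
By the triangle inequality, $\|S_n\|_r+\sqrt{v_n}\gamma_r\ge\tau\gamma_r(1-2K\rho)$. As $n\to\infty$ we have $v_n\to0$, while $\tau/2=(1+O(\rho))/\sqrt{8\epsilon\ln2}$. The theorem follows from \eqref{scale} and \eqref{walk}.
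\end{proof}

Theorems \ref{upper} and \ref{lower} together prove Theorem \ref{main}.

\section{Sharp bounds for all exponents}

We turn to Theorems \ref{all} and \ref{one}. Given $\theta\in(0,1)$, write $\ell_-=\ln\frac1\theta$ and $\ell_+=\ln\frac1{1-\theta}$.

We define an algorithm $A_p$ for $\F_q$, which first forms a tentative guess. On an outer trial this is the guess of $\linint$. On an inner trial, with $\theta=\theta_t$, it is the value of $f$ at the left end of $I_t$ plus $\lambda\Delta(I_t)$, where $\lambda=\ell_+^{1/p}/(\ell_-^{1/p}+\ell_+^{1/p})$. By the definition of $\kappa_p$,
\begin{equation}\label{lambda}
(1-\lambda)^p\le\kappa_p\ell_-,\qquad\lambda^p\le\kappa_p\ell_+.
\end{equation}
The algorithm then projects the tentative guess onto the closure of
\[
\{g(x_t):g\in\F_q,\ g(x_i)=f(x_i)\text{ for all }i<t\}.
\]
This set is an interval containing $f(x_t)$, so projection cannot increase the error.

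For $u>0$, let $\mathcal{P}_u$ be the set of non-root cells that have length at most $e^{-u}$ and whose parents have length greater than $e^{-u}$. No two of these cells are nested, so their interiors are disjoint. Put
\[
Q_p=\int_0^\infty\sum_{J\in\mathcal{P}_u}\mu(J)^p\,du.
\]

\begin{lem}\label{charge}
For $p>1$, the errors of $A_p$ satisfy $\sum_te_t^p\le1+\kappa_pQ_p$. Also, each trial $t\ge1$ creates a cell $J$ with $|\Delta(J)|\ge e_t$.
\end{lem}

\begin{proof}
Let $V_t$ be the sum of $|\Delta(I)|$ over the current cells after trial $t$, so that $0=V_0\le V_1\le\dots\le V_m\le1$. An outer trial creating $J$ has $e_t\le|\Delta(J)|=V_t-V_{t-1}$, and hence $e_t^p\le V_t^p-V_{t-1}^p$.

On an inner trial, let $a=\Delta(I_t^-)$ and $b=\Delta(I_t^+)$. Then
\[
e_t\le|(1-\lambda)a-\lambda b|\le\max(|a|,|b|),
\]
which proves the second assertion. We claim that
\begin{equation}\label{onetrial}
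e_t^p\le V_t^p-V_{t-1}^p+\kappa_p\big(\ell_-|a|^p+\ell_+|b|^p\big).
\end{equation}
If $ab\ge0$, then $e_t\le\max((1-\lambda)|a|,\lambda|b|)$, and \eqref{lambda} suffices. If $ab<0$, assume by symmetry that $|a|\ge|b|$, and let $z=(1-\lambda)(|a|-|b|)$. Then $e_t\le z+|b|$, $z\le V_{t-1}$ and $V_t=V_{t-1}+2|b|$. By convexity $(z+|b|)^p-z^p\le V_t^p-V_{t-1}^p$, and by \eqref{lambda} $z^p\le\kappa_p\ell_-|a|^p$. This proves \eqref{onetrial}.

The cell $I_t^\pm$ belongs to $\mathcal{P}_u$ for $u$ in an interval of length $\ell_\pm$. Summing over all trials gives the first assertion.
\end{proof}

We need three estimates for $Q_p$. Write $\phi=|f'|$ and $\ln_+y=\max(0,\ln y)$.

\begin{lem}\label{Q}
Let $p>1$ and $q\in(1,\infty]$.
\begin{enumerate}
\item[(a)] We have $Q_p\le\frac r{p-1}$.
\item[(b)] If $q<\infty$ and $\eta\in(0,1)$, then $Q_p^{1/p}\le\big((1-\eta)ep(q-1)\big)^{-1/p}+\big(\eta(p-1)\big)^{-1/p}$.
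\item[(c)] If $p\ge3$, then $Q_p\le2+4\int_0^1\phi\ln_+\phi$.
\end{enumerate}
\end{lem}

\begin{proof}
All three parts use $\sum_{J\in\mathcal{P}_u}\mu(J)\le1$. For (a), H\"older's inequality gives $\mu(J)\le e^{-u/r}$ for $J\in\mathcal{P}_u$. So the integrand in $Q_p$ is at most $e^{-u(p-1)/r}$.

For (b), let $T(u)$ be the integral of $\phi$ over $\{\phi>e^{(1-\eta)u}\}$. The complement of this set contributes at most $e^{-\eta u}$ to $\mu(J)$ for each $J\in\mathcal{P}_u$. By the triangle inequality,
\[
\Big(\sum_{J\in\mathcal{P}_u}\mu(J)^p\Big)^{1/p}\le T(u)+e^{-\eta u(p-1)/p}.
\]
Take norms in $L^p(0,\infty)$. The last term has norm $(\eta(p-1))^{-1/p}$. Minkowski's integral inequality and the bound $\ln_+\phi\le\phi^{p(q-1)}/(ep(q-1))$ give
\[
\|T\|_p\le\int_0^1\phi\Big(\frac{\ln_+\phi}{1-\eta}\Big)^{1/p}\le\big((1-\eta)ep(q-1)\big)^{-1/p}\int_0^1\phi^q,
\]
which proves (b).

For (c), let $H=\int\phi\ln_+\phi$ and take $\eta=\frac12$ above. Then $T(u)\le2H/u$, so $\mu(J)\le T(u)+e^{-u/2}\le(2H+1)/u$ for $J\in\mathcal{P}_u$. The integrand in $Q_p$ is thus at most $\min(1,(2H+1)^2/u^2)$, whose integral is $4H+2$.
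\end{proof}

The lower bound in the next theorem uses the adversary of Geneson and Zhou \cite{gz}, except that it searches at the optimal ratio $\theta$ in place of $\frac12$. For large $p$, this change gains a factor exponential in $p$.

\begin{thm}\label{sandwich}
For all $p>1$ and $q\in(1,\infty]$,
\[
\max\Big(1,\frac{\kappa_pr}{ep}\Big)\le\opt_p(\F_q)\le1+\frac{\kappa_pr}{p-1}.
\]
For fixed $p>1$, we have $(q-1)\opt_p(\F_q)\to\frac{\kappa_p}{ep}$ as $q\to1^+$.
\end{thm}

\begin{proof}
The upper bound follows from Lemmas \ref{charge} and \ref{Q}(a). Using Lemma \ref{Q}(b) instead, and letting first $q\to1$ and then $\eta\to0$, we find $\limsup_{q\to1}(q-1)\opt_p(\F_q)\le\frac{\kappa_p}{ep}$. As $(q-1)r=q$, only the lower bound remains.

The inputs $0,1$ and the targets $\pm x$ show that $\opt_p(\F_q)\ge1$. Next let $\theta$ attain the maximum defining $\kappa_p$, so that
\begin{equation}\label{balance}
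(\kappa_p\ell_-)^{1/p}+(\kappa_p\ell_+)^{1/p}=1.
\end{equation}
Put $\ell=\max(\ell_-,\ell_+)\le1/\kappa_p$ and $h=e^{-1/p}$. The adversary reveals $f(0)=0$ and then $f(1)=\pm h$, forcing an error of at least $h$. By symmetry, say $f(1)=h$.

The adversary maintains a cell $I$ such that the linear interpolant is $0$ to its left and $h$ to its right. Call $\ln(1/|I|)$ the depth. The derivative of the interpolant has $q$-norm $h|I|^{-1/r}$, so the interpolant is in $\F_q$ as long as the depth is at most $r/p$.

While the depth is at most $r/p-\ell$, the adversary asks for the point that divides $I$ in the ratio $\theta:(1-\theta)$. Answering $h$ raises the depth by $\ell_-$, and answering $0$ raises it by $\ell_+$. By \eqref{balance}, any guess $\hat y$ has $|h-\hat y|^p\ge\kappa_ph^p\ell_-$ or $|\hat y|^p\ge\kappa_ph^p\ell_+$. So the adversary can collect $p$-error at least $\kappa_ph^p$ per unit of depth. When it stops, the total is at least $h^p+\kappa_ph^p(r/p-\ell)\ge\frac{\kappa_pr}{ep}$.
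\end{proof}

\begin{lem}\label{kappa}
We have $\kappa_p=\frac1{2^p\ln2}$ for $1<p\le2$, and $\kappa_p=\Theta(\frac1{p\ln p})$ for $p\ge2$.
\end{lem}

\begin{proof}
By symmetry, consider only $\theta\le\frac12$. The function $k(y)=\frac{y\ln(1/y)}{1-y}$ increases on $(0,1)$, since $(1-y)^2k'(y)=\ln\frac1y-1+y\ge0$. The inequality $k(\theta)\le k(1-\theta)$ says that $\theta^2\ell_-\le(1-\theta)^2\ell_+$, which means that $\sqrt{\ell_-}+\sqrt{\ell_+}$ has nonpositive derivative in $\theta$. Thus $\sqrt{\ell_-}+\sqrt{\ell_+}\ge2\sqrt{\ln2}$. For $p\le2$, the power mean inequality then gives $\ell_-^{1/p}+\ell_+^{1/p}\ge2(\ln2)^{1/p}$, with equality at $\theta=\frac12$.

Now let $p\ge2$. We have $\theta\le\ell_+\le2\theta$, and $1/\kappa_p$ is the minimum of
\[
B(\theta)=\ell_-\big(1+(\ell_+/\ell_-)^{1/p}\big)^p.
\]
At $\theta=p^{-p}$ we have $(\ell_+/\ell_-)^{1/p}\le2/p$, so $B(\theta)\le e^2p\ln p$. Conversely, if $\ell_-\ge\frac12p\ln p$, then $B(\theta)\ge\frac12p\ln p$. Otherwise $(\ell_+/\ell_-)^{1/p}\ge p^{-1/2}p^{-2/p}\ge\frac1{3\sqrt p}$, and so $B(\theta)\ge2^{\sqrt p/3}\ln2=\Omega(p\ln p)$.
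\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
The limit and the case $p\ge2$ follow from Theorem \ref{sandwich} and Lemma \ref{kappa}. For $1<p\le2$, the same two results give $r=O(\opt_p(\F_q))$. Theorem \ref{main} then supplies both the upper bound and the estimate $\sqrt{r/(p-1)}=O(\opt_p(\F_q)+r)=O(\opt_p(\F_q))$.
\end{proof}

To reach the exact value $1$, we run the algorithm for half the exponent and look at its largest error. An error close to $1$ forces $f$ to be nearly linear, which makes all other errors small.

\begin{proof}[Proof of Theorem \ref{one}]
By Theorem \ref{all}, we have $\opt_p(\F_q)>1$ if $p\ge2$ and $r\ge Cp^2\ln p$ with $C$ large, and also if $p\le2$ and $r$ is large. It remains to prove that $\opt_p(\F_q)\le1$ when $p\ge2$ and $r\le cp^2\ln p$; the claim about the infimum then follows. The case $q=\infty$ is covered by the result of \cite{kl} for $p,q\ge2$, so let $q<\infty$.

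Put $P=p/2$. Since $r\ge1$, a small choice of $c$ forces $p$ to be large. By Lemma \ref{kappa}, we can thus choose $c$ so that
\begin{equation}\label{small}
P\ge3,\qquad\kappa_Pr\le10^{-5}P,\qquad1568\,r\le2^P.
\end{equation}
Run $A_P$. Lemmas \ref{charge} and \ref{Q}(a) give $\sum_te_t^P\le2$. Let the largest error be $1-s$. By Lemma \ref{charge}, some cell $J$ has $|\Delta(J)|\ge1-s$, and so $s\in[0,1]$.

We will use the following observation. Suppose that $g\in\F_q$ and that $\psi=|g'|$ has $\int\psi\ge1-\delta$. Since $\psi\ln\psi\le(\psi^q-\psi)/(q-1)$,
\begin{equation}\label{ent}
\int\psi\ln\psi\le\int(\psi\ln\psi-\psi+1)\le\frac\delta{q-1}+\delta=r\delta.
\end{equation}
Also $\psi\ln\psi-\psi+1\ge(\sqrt\psi-1)^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{flat}
\|\psi-1\|_1\le\|\sqrt\psi-1\|_2\,\|\sqrt\psi+1\|_2\le2\sqrt{r\delta}.
\end{equation}

First suppose $rs\ge10^{-4}$. Applying \eqref{ent} to $f$ and using $y\ln y\ge-1$, we get $\int\phi\ln_+\phi\le rs+1$. Lemma \ref{Q}(c) then gives $Q_P\le4rs+6\le10^5rs$. By Lemma \ref{charge} and \eqref{small},
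\[
\sum_te_t^p\le(1-s)^P\sum_te_t^P\le e^{-Ps}(1+Ps)\le1.
\]

Now suppose $rs<10^{-4}$. Let $R$ be the root containing $J$, created on trial $t_0$. Since $\mu([0,1]\setminus J)\le s$, we have $|\Delta(R)|\ge1-2s$. By symmetry, say $\Delta(R)>0$. Every cell created before trial $t_0$ lies outside the interior of $R$, so $e_t\le s$ for $1\le t<t_0$ by Lemma \ref{charge}.

Any $g\in\F_q$ consistent with the data through trial $t_0$ has $\int_Rg'\ge1-2s$, so the negative part of $g'$ has integral at most $2s$. Together with \eqref{flat}, this gives
\[
\|g'-1\|_1\le2\sqrt{2rs}+4s\le7\sqrt{rs}.
\]
Any two such functions agree at $x_0$, so they differ by at most $14\sqrt{rs}$ everywhere. Because $A_P$ projects its guesses, $e_t\le14\sqrt{rs}$ for $t>t_0$.

Hence every error except $e_{t_0}$ is at most $14\sqrt{rs}<\frac12$. Using \eqref{small} once more,
\[
\sum_te_t^p\le1-s+(14\sqrt{rs})^P\sum_te_t^P\le1-s+196\,rs\cdot2^{2-P}\cdot2\le1.\qedhere
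\]
\end{proof}

\section{Discussion}

The order of $\opt_p(\F_q)$ is now known uniformly for all $p,q>1$, and its leading constant is known when either parameter tends to $1$ with the other fixed. As $p\to1$, an asymptotically optimal adversary spreads small errors over the whole interval, and $\linint$ is optimal up to an additive $O(r)$. As $q\to1$, it hides a single steep step. We have not found the leading constant when $p-1$ and $q-1$ tend to $0$ at comparable rates, where the two terms in Theorem \ref{main} have the same order. The best constants in Theorem \ref{one} also remain open.

One can ask the same questions for Long's variant with $m$ trials and $p=1$. For $m\ge3$, H\"older's inequality and Theorem \ref{upper} with $\epsilon=1/\ln m$ bound the $1$-error of $\linint$ on $\F_q$ by $O(r+\sqrt{r\ln m})$. It is natural to ask whether the optimum is asymptotic to $\frac12\gamma_r\sqrt{\log_2m}$ for every fixed $q>1$, as Long proved for $q=2$.

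\begin{thebibliography}{9}

\bibitem{dm} B. De Meyer, The maximal variation of a bounded martingale and the central limit theorem. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34 (1998), 49--59.

\bibitem{gen} J. Geneson, Sharper bounds for online learning of smooth functions of a single variable. arXiv:2105.14648 (2021).

\bibitem{gz} J. Geneson and E. Zhou, Online learning of smooth functions. \emph{Theoretical Computer Science} (2023). arXiv:2301.01434.

\bibitem{kl} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable. \emph{Theoretical Computer Science} 148 (1995), 141--156.

\bibitem{long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable. \emph{Theoretical Computer Science} 241 (2000), 25--35.

\bibitem{mz} J.-F. Mertens and S. Zamir, The maximal variation of a bounded martingale. \emph{Israel J. Math.} 27 (1977), 252--276.

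\bibitem{xie} W. Xie, Worst-case error bounds for online learning of smooth functions. \emph{Proceedings of the 39th Conference on Learning Theory}, PMLR 336 (2026), 6858--6884. arXiv:2502.16388.

\end{thebibliography}

\end{document}
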